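# Lower bounds for labelled compression of concept classes induced by discrete undirected graphical models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Luo and Li constructed labelled compression schemes of size equal to the VC dimension $d$ for three types of discrete undirected graphical models. We study how far below $d$ such schemes can go, without side information. Our main result concerns proper schemes, which must reconstruct a classifier of the model. If every ball of radius three in the graph meets at most $cd/\log^2 d$ parameters, for an absolute constant $c$, then the optimal proper size is exactly $d-1$. This covers all sufficiently large models with bounded degrees and bounded numbers of states. For two independent variables with equally many states, the optimal proper size is $d-\Theta(\sqrt d)$. For the models of Luo and Li, as the number of states outside the separator grows, the optimal size is $(0.3250\ldots+o(1))d$, and the optimal proper size is $(0.3288\ldots+o(1))d$.

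**Keywords:** discrete undirected graphical models; VC dimension; proper sample compression; lower bounds; random matrices

## 1. Introduction

Sample compression, introduced by Littlestone and Warmuth (1986), measures a concept class by the number of examples needed to recover all labels of a sample. A labelled scheme keeps a subsample together with its labels. It is proper if the reconstructed hypothesis always belongs to the class.

Moran and Yehudayoff (2016) obtained schemes of size $2^{O(d)}$, with side information, for all classes of VC dimension $d$. Cai et al. (2026) gave a nearly quadratic bound. For proper schemes the worst case is $2^{\Theta(d)}$ (Chernikov, 2026; Hanneke & Shaeiri, 2026). Geometric classes behave much better. Extending work of Ben-David and Litman (1998), Chepoi et al. (2024) constructed proper labelled schemes of size $d$ for complexes of oriented matroids, and Marc (2022) constructed unlabelled ones for oriented matroids.

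An unlabelled scheme must have size at least $d$ (Kuzmin & Warmuth, 2007). A labelled scheme can be smaller, because its labels carry information. Floyd and Warmuth (1995) gave the general lower bound $d/5$, and the lower bound $d$ for maximum classes on sufficiently large domains. Both compare the number of concepts with the number of compression sets.

Li and Yang (2018) computed the VC dimension of the class induced by a discrete undirected graphical model (UGM). Luo and Li (2023) gave labelled schemes of that size for three types of UGMs, observed that their construction is improper, and asked about general graphs. Each induced class is contained in the tope set of an oriented matroid (see Lemma 2.1), so schemes of size $d$, possibly improper, follow from the results above. We ask how much smaller they can be.

Our main theorem shows that, for proper schemes on a broad family of sparse graphs, exactly one example can be saved. The family includes long Markov chains, large grids and Boolean threshold functions of many variables. Comparing the numbers of concepts and compression sets cannot prove this: on a long chain with $k$ states per vertex, that comparison leaves room to save about $k^2/\log_2k$ examples.

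Like Hanneke and Shaeiri (2026), we use a short random sample and a union bound over the retained positions. They design a class for this purpose, whereas our class is prescribed and we must exclude the omission of even two out of $d$ points. We do so by encoding a nearly singular random matrix in the sample, in such a way that the retained labels say little about the omitted points. The random matrix estimates are those of Rudelson and Vershynin (2009).

Section 2 fixes notation. Section 3 treats the models of Luo and Li, then two independent variables, and finally sparse graphs (Theorem 3.5). Section 4 discusses what remains open.

## 2. Preliminaries

Logarithms are natural unless a base is shown.

### 2.1. Discrete UGMs

Let $G$ be a graph on variables $X_1,\dots,X_n$, where $X_i\in\{0,\dots,k_i-1\}$ and $k_i\ge2$. We assume throughout that $G$ is not complete. Let $\mathcal X$ be the sample space and $N=|\mathcal X|$. Let $\mathcal L$ be the span of the functions depending only on the variables of one clique, and put $d=\dim\mathcal L$. The positive model $\mathscr P^+$ consists of the distributions whose logarithms lie in $\mathcal L$.

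The support of a point is the set of its nonzero coordinates. A *pattern* is a point whose support induces a complete graph; the point $0$ is included. For a pattern $y$, consider the indicator that $x$ agrees with $y$ on the support of $y$. These indicators span $\mathcal L$, and their values on the patterns form a unitriangular matrix. Hence there are $d$ patterns, and the values of $f\in\mathcal L$ on them can be prescribed freely and determine $f$.

Two points are *compatible* if their supports are disjoint and no edge joins them. A clique meets at most one of two such supports, so
$$f(x+x')=f(x)+f(x')-f(0)\qquad(f\in\mathcal L,\ x,x'\text{ compatible}).\tag{1}$$

### 2.2. Concept classes and sample compression schemes

Put $\operatorname{sign}z=1$ for $z\ge0$ and $\operatorname{sign}z=0$ otherwise. The induced class is
$$\mathcal C=\{\operatorname{sign}\log(P/Q):P,Q\in\mathscr P^+\}.$$

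**Lemma 2.1.** *The class $\mathcal C$ consists of all functions $\operatorname{sign}f$, $f\in\mathcal L$, except the zero function, and $f$ can be taken nowhere zero. It contains the indicator of every point and has VC dimension $d$.*

**Proof.** The function $\log(P/Q)$ lies in $\mathcal L$ and is not everywhere negative. Adding a small positive constant to $f$ removes its zeros and preserves $\operatorname{sign}f$.

The constant concept $1$ arises from $P=Q$. If $f$ takes both signs, positive product distributions $Q$ close to point masses give values of $\mathbb E_Qe^f$ on both sides of $1$. By continuity some such $Q$ gives $1$, and we take $P=Qe^f$.

The indicator of $x$ is obtained from $1$ minus twice the Hamming distance to $x$. Signs of a $d$-dimensional space shatter at most $d$ points. The patterns are shattered, with the zero labelling supplied by the indicator of a non-pattern. ∎

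A sample is a set of labelled points consistent with some concept. A labelled scheme of size $K$ maps each sample $s$ to a subsample $T\subseteq s$ with $|T|\le K$, and maps $T$ to a function consistent with $s$. As in Luo and Li (2023), $T$ is unordered and there is no side information. Let $\mathrm{LC}(\mathcal C)$ be the least size of a scheme and $\mathrm{PC}(\mathcal C)$ the least size of a proper scheme.

**Example 2.2.** Let $G$ consist of two isolated vertices. Functions in $\mathcal L$ have the form $f(i,j)=\theta(r_i)-\theta(c_j)$, where $r_i,c_j$ are the vertices on the two sides of $K_{k_1,k_2}$. Thus $d=k_1+k_2-1$. Direct every edge towards its larger value of $\theta$. The concepts are then the acyclic orientations of $K_{k_1,k_2}$, except the one labelled zero everywhere.

### 2.3. Distances to random subspaces

Call a random variable a *normalized sign sum* if, for some $j\ge1$, it is a sum of $j$ independent uniform signs divided by $\sqrt j$. These variables have mean zero, variance one and uniformly bounded subgaussian moments. Theorems 1.1, 4.2 and 4.3 of Rudelson and Vershynin (2009) therefore give the following statement.

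**Lemma 2.3.** *There are absolute constants $C_0\ge1$ and $0<c_0<1/2$ with the following property for large $m$ and $t\in\{1,2\}$. Let $H\subseteq\mathbb R^m$ be the row space of an $(m-t)\times m$ matrix of i.i.d. normalized sign sums. With probability at least $1-e^{-c_0m}$, the space $H$ has codimension $t$ and*
$$\Pr_\xi\{\operatorname{dist}(\xi,H+v)\le\rho\}\le C_0\rho^t\tag{2}$$
*for all $v\in\mathbb R^m$, all $\rho\ge e^{-c_0m}$ and all vectors $\xi$ of i.i.d. normalized sign sums.*

We call such a space *good*. The law of $\xi$ may differ from that of the rows: their Theorem 4.3 bounds the least common denominator of $H^\perp$, and their Theorem 4.2 needs only that bound.

## 3. Labelled sample compression schemes

### 3.1. Two general constructions

The first construction is the familiar support vector argument, with one sign recovered from the labels. Samples with only zero labels are handled by the successor device used for cycles (see Chalopin et al., 2023; Hanneke & Shaeiri, 2026). We include it to show that our main lower bound is attained.

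**Proposition 3.1.** $\mathrm{PC}(\mathcal C)\le d-1$.

**Proof.** Note that $d\ge3$. Fix $x_0\in\mathcal X$ and a cyclic order on $\mathcal X$. If $s$ contains $x_0$ and has only zero labels, keep $x_0$ and a sample point, possibly $x_0$ itself, whose successor is outside $s$. Reconstruct the indicator of that successor.

For any other sample, write its labels as $\sigma_x=\pm1$. Choose $\tau=\pm1$ such that
$$f\in\mathcal L,\qquad f(x_0)=\tau,\qquad \sigma_xf(x)\ge\eta\quad(x\in s)$$
is feasible, where $\eta>0$ is small and independent of $s$. If $s$ has no label $1$, choose $\tau=1$; the indicator of $x_0$ shows that this is possible.

Fix an inner product on $\{h\in\mathcal L:h(x_0)=0\}$, and let $v_x$ represent evaluation at $x$ on this space. Take the feasible $f$ minimizing $\|f-\tau\|$. By the optimality conditions and Carathéodory's theorem,
$$f-\tau=\sum_{x\in B}\lambda_x\sigma_xv_x,$$
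where $\lambda_x>0$, the constraints in $B$ are tight, and the $v_x$, $x\in B$, are independent. Keep $B$ with its labels. We have $|B|\le d-1$ and $x_0\notin B$.

If $B$ is empty, then $f=\tau=1$. Otherwise let $\Gamma$ be the Gram matrix of these $v_x$, so that
$$(\lambda_x\sigma_x)_{x\in B}=\Gamma^{-1}(\eta\sigma-\tau\mathbf 1).$$
There are finitely many possible $B$. For small $\eta$, every nonzero coordinate $(\Gamma^{-1}\mathbf 1)_x$ therefore has the sign of $-\tau\sigma_x$. Hence the labelled set $B$ determines $\tau$, and then $f$. The function $\operatorname{sign}f$ is consistent with $s$ and is nonzero. ∎

The second construction is random coding in the manner of Shannon.

**Lemma 3.2.** *Let $2^K\ge4N^2$, and let a random hypothesis $h_T$ be given for each sample $T$ with $|T|\le K$. Suppose that every sample $s$ with $|s|>K$ satisfies*
$$\sum_{T\subseteq s,\ |T|\le K}\Pr\{h_T\text{ is consistent with }s\}\ge4N.\tag{3}$$
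*Then $\mathrm{LC}(\mathcal C)\le K$. If all $h_T$ take values in $\mathcal C\cup\{0\}$, then $\mathrm{PC}(\mathcal C)\le K$.*

**Proof.** Independently for each $T$, reconstruct with equal probabilities either $h_T$ or the indicator of a uniform point. Let $|s|>K$. If $s$ contains a label $1$, then by (3) the probability that no subsample gives a consistent hypothesis is at most $e^{-2N}$. If all labels are zero, at least $2^K$ subsamples each give a consistent indicator with probability at least $1/(2N)$, and the same bound holds.

Since $3^Ne^{-2N}<1$, some choice serves all these samples with nonzero hypotheses. Replace every reconstruction that is zero or inconsistent with its own $T$ by a concept consistent with $T$. Samples of size at most $K$ can then be kept whole. ∎

### 3.2. The three types of Luo and Li

Each of these graphs has two cliques, $\{X_1\}\cup S$ and $S\cup R$, with $X_1$ binary and $S$ possibly empty. Let $q$ and $k$ be the numbers of joint states of $S$ and $R$. Then $d=q(k+1)$. For $i=1,2$, define
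$$V_i(t)=\frac{1+4t+it^2}{3},\qquad \gamma_i=\max_{0<t<1}\frac{\log V_i(t)}{\log t}.$$
Numerically, $\gamma_1=0.3288\ldots$ and $\gamma_2=0.3250\ldots$.

**Theorem 3.3.** *For these models, as $k\to\infty$ and uniformly in $q$,*
$$\mathrm{PC}(\mathcal C)=(\gamma_1+o(1))d,\qquad \mathrm{LC}(\mathcal C)=(\gamma_2+o(1))d.$$

**Proof.** The domain consists of $M=qk$ columns of two points each, grouped into $q$ blocks by the state of $S$. By Lemma 2.1, the concepts are the nonzero labellings in which no block contains both a column $01$ and a column $10$. We write $\ast$ for a missing point.

*Lower bounds.* Give the columns $00,11,1\ast,\ast0$ weight $1$ and the column $01$ weight $2$. Weight a sample made of these columns by the product of the weights. Only the choice of $00$ everywhere is unrealizable, so the total weight is $6^M-1$.

For each subcolumn, consider the largest total weight of columns that contain it and agree with one fixed full column. This is $2$ for the empty subcolumn and for each of the four single examples. It is $1,1,2,0$ for $00,11,01,10$, respectively. The weight of the samples compressed to $T$ is at most the product of these numbers over the columns of $T$. Thus a scheme of size $K$ satisfies
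$$6^M-1\le t^{-K}(2+8t+4t^2)^M\qquad(0<t<1),$$
which gives $K\ge\gamma_2M-O(1)$.

For proper schemes, use the $(3^k-2^k)^q$ samples with columns in $\{01,1\ast,\ast0\}$ and a column $01$ in every block, each with weight $1$. A consistent concept has no column $10$. The same argument gives
$$(3^k-2^k)^q\le t^{-K}(1+4t+t^2)^M,$$
so $K\ge(\gamma_1-o(1))M$.

*Upper bounds.* Fix $i$ and write $V=V_i$, $\gamma=\gamma_i$. Consider first samples without a column $10$. For $0\le t\le0.3$, reconstruct the columns independently as follows.

- Send $0\ast,\ast1,01$ to $01$, send $\ast0,00$ to $00$, and send $1\ast,11$ and the unused $10$ to $11$.
- Send the empty column to $00,11,01,10$ with probabilities $a,a,b,u$, where
$$u=(i-1)t^2,\qquad a=V(t)-t-u,\qquad b=V(t)-2t-t^2.$$

These probabilities sum to $1$, with $a>0$ and $b\ge u\ge0$. For $0.3<t\le0.6$, use the rule for $0.3$. Let $Q_t(s\mid T)$ be the probability that the reconstruction of $T$ agrees with $s$.

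For a single column $\omega$, put $F_\omega(t)=\sum_{T\subseteq\omega}t^{|T|}Q_t(\omega\mid T)$. For nonempty $\omega$, this is one of
$$a+u+t,\qquad a+b+t,\qquad a+t+t^2,\qquad b+2t+t^2.$$
Each is at least $V(t)$ on $[0,0.3]$, and at least $0.46+t\ge t^{0.3}$ on $[0.3,0.6]$. For empty $\omega$ it is $1$. Consequently,
$$F_\omega(t)\ge\max\{t^\gamma,1/3\},\qquad F_\omega(0.6)\ge1.\tag{4}$$

Fix a small $\epsilon>0$, put $K=\lceil(\gamma+2\epsilon)M\rceil$, and let $|s|>K$. Let $F(t)$ be the product of $F_\omega(t)$ over the columns of $s$. Choose $T\subseteq s$ with probability $t^{|T|}Q_t(s\mid T)/F(t)$. Its size is a sum of $M$ independent variables in $[0,2]$. Its mean $\mu(t)$ vanishes at $0$ and has Lipschitz constant $O(M)$.

Take the largest $t\in\{0.6j/M:0\le j\le M\}$ with $\mu(t)\le(\gamma+\epsilon)M$. For large $M$, Chebyshev's inequality gives
$$\sum_{T\subseteq s,\ |T|\le K}Q_t(s\mid T)\ge\tfrac34F(t)\,t^{2\sqrt M-\mu(t)}.$$
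If $t<0.6$, then $\mu(t)\ge(\gamma+\epsilon)M-O(1)$. If $t=0.6$, then $\mu(t)=\Omega(|s|)=\Omega(M)$. In both cases (4) makes the right side $e^{\Omega(M)}$.

An arbitrary sample has no column $10$ after the two rows are interchanged in suitable blocks. Let $h_T$ guess these interchanges and the value of $t$ uniformly. This loses a factor of at most $2^q(M+1)=e^{o(M)}$, so (3) holds. When $i=1$ we have $u=0$, and $h_T\in\mathcal C\cup\{0\}$. Lemma 3.2 completes the proof. ∎

### 3.3. Two independent variables with equally many states

The constant-factor saving disappears when both variables have many states.

**Theorem 3.4.** *Let $G$ consist of two isolated vertices with $k$ states each, so that $d=2k-1$. As $k\to\infty$,*
$$(e-o(1))\sqrt d\ \le\ d-\mathrm{PC}(\mathcal C)\ \le\ (e\sqrt2+o(1))\sqrt d.$$

**Proof.** We use Example 2.2. Take as samples the $(k!)^2$ directed Hamilton paths of $K_{k,k}$ starting on a fixed side. An acyclic orientation contains at most one Hamilton path, so a proper scheme gives these samples distinct compression sets.

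A subsample with $d-j$ arcs is a cover of the vertices by $j+1$ disjoint directed paths. An ordered list of these paths is determined by their lengths, their starting sides and an ordering of each side. There are therefore at most $\binom dj2^{j+1}(k!)^2/(j+1)!$ such subsamples. A proper scheme of size $d-J$, with $J\ge1$, requires
$$1\le\sum_{j\ge J}\binom dj\frac{2^{j+1}}{(j+1)!}\le2\sum_{j\ge J}\left(\frac{2e^2d}{j^2}\right)^j.$$
This proves the second inequality.

For the first, define $h_T$ when $T$ is a directed forest; other values may be any fixed concept. On each tree, choose heights that increase by exactly $1$ along every arc, and sort its vertices by height. Concatenate the trees in a uniformly random order, and return the resulting orientation.

Let $s$ have $\kappa$ connected components, counting isolated vertices, and put $r=2k-\kappa$. The inequalities $\theta(u)\le\theta(v)$, for arcs $u\to v$ of $s$, define a pointed cone of dimension $r$ modulo functions constant on components. Such a cone has at least $\binom rj$ faces of dimension $j$, since a simplex minimizes the face numbers of a polytope. The tight arcs of such a face partition the vertices into $\kappa+j$ connected parts, and the partition determines the face.

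On each part, take a vertex, modulo constants, of the polyhedron $\theta(v)-\theta(u)\ge1$ defined by its internal arcs. Its tight arcs contain a spanning tree of the part. The union $T$ of these trees has $r-j$ arcs, and distinct faces give distinct forests.

The hypothesis $h_T$ respects all arcs inside parts. It respects the other arcs if, in each component of $s$, the parts follow a fixed ordering by their values at a relative interior point of the face. If the components have $j_1+1,\dots,j_\kappa+1$ parts, this has probability $\prod_i1/(j_i+1)!\ge1/(j+1)!$. These forests thus contribute at least $\binom rj/(j+1)!$ to (3).

Fix a small $\epsilon>0$, put $J=\lfloor(e-\epsilon)\sqrt d\rfloor$ and $K=d-J$, and let $|s|>K$. If $r\ge K$, take $j=J$, which gives $e^{\Omega(\sqrt d)}$ by Stirling's formula. If $r<K$, take $j=6$, which gives $\Omega(d^3)$ because $r^2\ge|s|$. In both cases $r-j\le K$ and the contribution exceeds $4N=4k^2$. Apply Lemma 3.2. ∎

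### 3.4. Sparse graphs

We now come to the main result.

**Theorem 3.5.** *There is an absolute constant $c>0$ with the following property. Suppose that every ball of radius three in $G$ meets the supports of at most $cd/\log^2d$ patterns. Then*
$$\mathrm{PC}(\mathcal C)=d-1.$$
*The lower bound holds even for schemes that need only handle samples of at most $d+1$ points.*

**Proof.** By Proposition 3.1, only the lower bound remains. Every ball meets the support of a pattern, so taking $c$ small makes $d$ as large as we need. Put
$$\delta=d^{-9},\qquad m=\lceil18c_0^{-1}\log d\rceil,\qquad b=\lfloor cd/\log^2d\rfloor.$$
Then $e^{-c_0m}\le\delta^2$, and we may assume $1\le b\le d/(20m^2)$. Let $p\in\{0,1\}$ have the parity of $d$.

*Step 1: a list of $d+p$ independent random points.* Take a maximal set of vertices at pairwise distance at least four. The balls of radius three around them cover $G$, so there are at least $(d-1)/b\ge m$ of them. Let $I$ consist of $m$ of these vertices. For $u\in I$, let $\mathbf e_u$ be the pattern with value $1$ at $u$ and zeros elsewhere, and put
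$$w_f=\big(f(\mathbf e_u)-f(0)\big)_{u\in I}\in\mathbb R^m.$$

Remove the $m$ patterns $\mathbf e_u$. If $p=1$, also set aside another nonzero pattern $y^*$. Each pattern is incompatible with at most $b$ patterns. By Dirac's theorem on Hamilton cycles, the remaining $d-m-p$ patterns can be listed with consecutive ones compatible, starting with $0$.

Cut this list into $m$ consecutive blocks of lengths $2\nu_\alpha-1$, where
$$\sum_{\alpha=1}^m2\nu_\alpha=d-p,\qquad \nu_\alpha\in\{\nu,\nu+1\},\qquad \nu=\left\lfloor\frac{d-p}{2m}\right\rfloor.$$
Write block $\alpha$ as $y_{\alpha,1},\dots,y_{\alpha,2\nu_\alpha-1}$, and put $y_{\alpha,0}=y_{\alpha,2\nu_\alpha}=0$. Our points are
$$x_{\alpha j}=y_{\alpha j}+y_{\alpha,j+1}+z_{\alpha j}\qquad(0\le j<2\nu_\alpha),$$
where $z_{\alpha j}\in\{0,1\}^I$ is chosen as follows.

Group the indices of each block into pairs $\{2i,2i+1\}$. In such a pair, *freeze* each coordinate $u\in I$ that lies within distance one of the support of $y_{\alpha,2i}$, $y_{\alpha,2i+1}$ or $y_{\alpha,2i+2}$. A pattern freezes at most one coordinate, so each pair has at most three frozen coordinates. Each coordinate is frozen in at most $2b$ pairs of a block.

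Freeze further coordinates until, in every block, each coordinate is unfrozen in exactly $\ell=\nu-2b$ pairs. Each coordinate needs at most $2b+1$ further freezings. Since $\nu\ge m(2b+1)+2b$, they can be placed greedily, at most one in each pair. Note that $d/(3m)\le\ell\le d$.

Choose the $z_{\alpha j}$ independently and uniformly, subject to vanishing on the frozen coordinates of their pairs. By (1),
$$f(x_{\alpha j})=f(y_{\alpha j})+f(y_{\alpha,j+1})-f(0)+\langle w_f,z_{\alpha j}\rangle.\tag{5}$$
The alternating sum over a block telescopes:
$$\sum_j(-1)^jf(x_{\alpha j})=\sqrt{\ell/2}\,\langle w_f,\xi_\alpha\rangle,\qquad \xi_\alpha=\sqrt{2/\ell}\sum_j(-1)^jz_{\alpha j}.\tag{6}$$
The $m^2$ coordinates of $\xi_1,\dots,\xi_m$ are i.i.d. normalized sums of $2\ell$ signs.

If $p=1$, add two more points $y^*+z'$ and $y^*+z''$. Here $z',z''\in\{0,1\}^I$ are independent and uniform, subject to vanishing within distance one of the support of $y^*$.

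*Step 2: the matrix is sometimes nearly singular.* Let $H=\operatorname{span}(\xi_1,\dots,\xi_{m-1})$, and for $\alpha<m$ let $H_\alpha$ be the span of the same vectors with $\xi_\alpha$ omitted. Let $E_0$ be the event that all these spaces are good and
$$\operatorname{dist}(\xi_\alpha,H_\alpha)\ge1/m,\qquad\|\xi_\alpha\|\le m\qquad(\alpha<m).$$
By Hoeffding's inequality, $\Pr\{\|\xi_\alpha\|>m\}\le2me^{-m/2}\le\delta^2$ for every $\alpha\le m$. Given that $H_\alpha$ is good, its distance condition fails with probability at most $C_0/m^2$. Hence Lemma 2.3 gives $\Pr(E_0)\ge1/2$.

On $E_0$, let $r$ be a unit normal to $H$, and let $r_1,\dots,r_{m-1}\in H$ be the basis dual to $\xi_1,\dots,\xi_{m-1}$. Then
$$1/m\le\|r_\alpha\|\le m,\qquad H_\alpha^\perp=\operatorname{span}(r,r_\alpha).$$
Put $\varepsilon=\langle\xi_m,r\rangle$, $a_m=1$ and $a_\alpha=-\langle\xi_m,r_\alpha\rangle$ for $\alpha<m$. Thus
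$$\sum_{\alpha=1}^ma_\alpha\xi_\alpha=\varepsilon r.\tag{7}$$
Let $E$ be the event that $E_0$ holds,
$$0<|\varepsilon|\le\delta,\qquad\|\xi_m\|\le m,\qquad |a_\alpha|\ge m^{-3}\ \text{ for all }\alpha,\tag{8}$$
and, if $p=1$, that $z'\ne z''$ and $|\langle z'-z'',r\rangle|\le\delta$. We claim that
$$\Pr(E)\ge\delta^{1+p}/200.\tag{9}$$

If $U,U'$ are i.i.d. with variance at most $1$, then $\Pr\{|U-U'|\le\delta\}\ge\delta/9$. Indeed, an interval of length $4$ carries probability at least $3/4$. Cut it into at most $5/\delta$ intervals of length at most $\delta$, and apply the Cauchy–Schwarz inequality.

Condition on $\xi_1,\dots,\xi_{m-1}$ satisfying $E_0$. The even and odd indices of block $m$ express $\varepsilon$ as such a difference $U-U'$, so $\Pr\{|\varepsilon|\le\delta\}\ge\delta/9$. By (2), $\Pr\{\varepsilon=0\}\le C_0\delta^2$.

If $|\varepsilon|\le\delta$ and $|a_\alpha|<m^{-3}$, the projection of $\xi_m$ onto $H_\alpha^\perp$ lies in a rectangle with sides $2\delta$ and $2m^{-2}$. At most $2m^{-2}/\delta$ discs of radius $2\delta$ cover this rectangle. By (2), it has probability at most $8C_0\delta/m^2$. Therefore (8) has conditional probability at least
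$$\delta/9-(C_0+1)\delta^2-8C_0\delta/m\ge\delta/10.$$
The condition on $z',z''$ holds independently, with probability at least $\delta/9-2^{1-m}\ge\delta/10$. This proves (9).

*Step 3: the sample.* For an outcome in $E$, give $x_{\alpha j}$ the label $\operatorname{sign}((-1)^ja_\alpha)$.

To see that this is realizable, suppose that $f\in\mathcal L$ vanishes at all $x_{\alpha j}$, and also at $y^*$ if $p=1$. The $\xi_\alpha$ are linearly independent because $\varepsilon\ne0$, so (6) gives $w_f=0$. Since $y_{1,0}=y_{1,1}=0$, equation (5) gives $f(0)=0$. It then gives $f(y_{\alpha j})=0$ successively in each block. Thus $f$ vanishes on all patterns, and $f=0$.

Evaluations at these $d$ points therefore form a basis of the dual of $\mathcal L$. In particular, the points are distinct, and a nonempty open set of functions $f$ has the prescribed strict signs. The label of $x_{m0}$ is $1$, so Lemma 2.1 applies.

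If $p=1$, choose such an $f$ with $\langle w_f,z'-z''\rangle\ne0$. Changing its value at $y^*$, and at no other pattern, preserves all values (5) and shifts $f(y^*+z')$ and $f(y^*+z'')$ equally. We can thus make these two values have opposite signs. Label the two extra points accordingly, fixing one choice for each outcome.

Every outcome in $E$ now gives a sample of $d+p$ distinct points.

*Step 4: a consistent concept confines every point to a small set.* For a nowhere zero $f\in\mathcal L$, put
$$\Sigma_f=\{x\in\mathcal X:|f(x)|\le d^{2/3}\delta\|w_f\|\}.$$
Call $f$ *thin* if each random point of Step 1, under its unconditioned law, lies in $\Sigma_f$ with probability at most $d\delta$. This is a property of $f$ alone. We claim that if $\operatorname{sign}f$ is consistent with the sample of some outcome in $E$, then that sample lies in $\Sigma_f$ and $f$ is thin.

Fix such an outcome and put $\lambda=\langle w_f,r\rangle$. By (6), (7) and the choice of labels,
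$$\sum_{\alpha,j}|a_\alpha|\,|f(x_{\alpha j})|=\sqrt{\ell/2}\,\varepsilon\lambda.$$
Hence $\lambda\ne0$, and (8) gives
$$\sum_j|f(x_{\alpha j})|\le m^3\sqrt{\ell/2}\,\delta|\lambda|\qquad\text{for every }\alpha.\tag{10}$$
By (6), $|\langle w_f,\xi_\alpha\rangle|\le m^3\delta|\lambda|$. Expanding in the dual basis gives
$$\|w_f-\lambda r\|=\Big\|\sum_{\alpha<m}\langle w_f,\xi_\alpha\rangle r_\alpha\Big\|\le m^5\delta|\lambda|.\tag{11}$$
In particular, $|\lambda|\le\|w_f\|\le2|\lambda|$, and (10) puts every $x_{\alpha j}$ in $\Sigma_f$. If $p=1$, the two extra points also lie there, since their opposite signs give
$$|f(y^*+z')|+|f(y^*+z'')|=|\langle w_f,z'-z''\rangle|\le m^6\delta|\lambda|.$$

Now draw a fresh copy of any one of the random points. It has the form $y+z$, where $y$ is fixed and $f(y+z)=f(y)+\langle w_f,z\rangle$. By (11), membership in $\Sigma_f$ confines $\langle r,z\rangle$ to a fixed interval of length at most $6d^{2/3}\delta$.

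At most four coordinates of $z$ are frozen, so its law is at most $16$ times the uniform law on $\{0,1\}^I$. Under the uniform law, $2z-\mathbf 1$ is a vector of independent signs. Since $H$ is good, (2) bounds the probability by $96C_0d^{2/3}\delta\le d\delta$. This proves the claim.

*Step 5: the labels reveal little about omitted points.* Fix a set of $t\ge1$ positions in the list, and fix the points in all other positions. We claim that the outcomes in $E$ agreeing with these points produce at most $2^t$ labellings of the positions.

A labelling is determined by the signs of $a_1,\dots,a_{m-1}$ and, if $p=1$, one further bit. This settles the case $t\ge m$.

Let $t<m$, and compare two such outcomes, marking the second with tildes. Then
$$\sum_\alpha\|\xi_\alpha-\tilde\xi_\alpha\|\le t\sqrt{2m/\ell}\le d^{-1/3},\qquad|\tilde a_\alpha|\le m^2.$$
Equation (7) for the second outcome gives $\|\sum_\beta\tilde a_\beta\xi_\beta\|\le\delta+m^2d^{-1/3}$. The inner product of this sum with $r_\alpha$ is $\tilde a_\alpha-a_\alpha$. Therefore
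$$|\tilde a_\alpha-a_\alpha|\le m(\delta+m^2d^{-1/3})<m^{-3}.$$
By (8), the coefficients $a_\alpha$ and $\tilde a_\alpha$ have the same sign. So there are at most two labellings, as required.

*Step 6: the union bound.* Suppose that a proper scheme has size at most $d-2$. Fix a nowhere zero representative $f\in\mathcal L$ for every concept. On each outcome in $E$, the scheme omits a set $D$ of $t\ge p+2$ positions.

Fix $D$. In the original product distribution, condition on the points outside $D$. By Step 5, these points form at most $2^t$ possible labelled compression sets, which give at most $2^t$ functions $f$. If $E$ occurs and $D$ is omitted, Step 4 shows that one of these functions is thin and that all $t$ omitted points lie in its set $\Sigma_f$. These points are independent, so the probability is at most $2^t(d\delta)^t$.

Summing over $D$ and using (9), we obtain
$$\frac{\delta^{1+p}}{200}\le\sum_{t\ge p+2}\binom{d+p}{t}(2d\delta)^t\le2(4d^2\delta)^{p+2}.$$
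This implies $1\le25600\,d^6\delta=25600\,d^{-3}$, which is false for large $d$. ∎

**Corollary 3.6.** *The equality $\mathrm{PC}(\mathcal C)=d-1$ holds in each of the following cases.*

1. *The graph has maximum degree at most $\Delta$, every variable has at most $k$ states, and $n\ge n_0(\Delta,k)$.*
2. *The graph is a path, every variable has $k$ states, and $n\ge C\log^2k$, where $C$ is an absolute constant.*

*In particular, for large $n$, the nonzero Boolean threshold functions of $n$ variables have optimal proper compression size exactly $n$.*

**Proof.** In the first case, a ball of radius three meets the supports of at most $(\Delta+1)^3k^{\Delta+1}$ patterns, while $d>n$. In the second, $d=k+(n-1)k(k-1)\le nk^2$, and a ball meets the supports of at most $8k(k-1)\le8d/(n-1)$ patterns. Theorem 3.5 applies in both cases. Threshold functions correspond to $n$ isolated binary vertices, for which $d=n+1$. ∎

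**Remark 3.7.** For $N\ge2d$, Sauer's lemma gives $|\mathcal C|\le(d+1)N^t\binom N{d-t}$. There are $2^{d-t}\binom N{d-t}$ labelled sets of size $d-t$. Comparing these numbers cannot exclude size $d-t$ when $2^{d-t}\ge(d+1)N^t$. For the paths in Corollary 3.6 with $k$ large, this allows $t$ to be about $k^2/\log_2k$, whereas a proper scheme can save only one example.

## 4. Conclusion and discussion

The schemes of Luo and Li can be shortened by a factor of about three when the number of states outside the separator is large, and Theorem 3.3 gives the optimal constants. This saving is not available for UGMs in general. For proper schemes it falls to order $\sqrt d$ examples for two independent variables with equally many states, and to exactly one example under the sparsity hypothesis of Theorem 3.5. Thus $d-1$ is the best proper bound valid for all the models considered here.

The lower bounds in Theorems 3.4 and 3.5 use properness, and we do not determine the optimal improper sizes for those models. It is also open whether the optimal proper size is $d-1$ for dense graphs with small cliques, such as $K_{n,n}$ with binary variables. There the long list of compatible patterns used in Step 1 is unavailable.
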